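# Gain from Regularization Terms: a Threshold in Smoothness and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularization term changes the generalization error of a smooth learning system at order $1/n^2$, where $n$ is the number of examples. We ask how much more any estimator can gain over the minimum training error estimator. The gain must hold at every distribution whose density, relative to a known reference, is $L^2$-close to one together with its reciprocal. The loss is strongly convex in its $m$ parameters, uniformly Hölder smooth of order $s\ge3$, and has a nondegenerate gradient covariance.

If $m<2(s-1)$, no estimator gains more than $O(n^{-2})$. If $m=2(s-1)$, the same holds up to a logarithmic factor. If $m>2(s-1)$, the limit is $O(n^{-1-\gamma})$ with $\gamma=(m+2)(s-1)/(ms)<1$. For each non-integer $s>3$ and each such $m$, we construct a fixed loss and an explicit estimator which attain this order on a small fixed neighborhood. By contrast, any data-driven choice of the size of one smooth regularization term, with nonzero gradient at the reference optimum, gains at most $O(n^{-2})$.

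## 1 Introduction

Murata [2001] expands the generalization error of a regularized estimator for a loss that is three times differentiable. The size $\alpha$ of the regularization enters at order $1/n^2$, and he chooses it by a generalized AIC. It is natural to ask whether this order is a limit of the method or of the learning problem.

In bounded normal mean problems it is a limit of the problem (Levit [1980], Bickel [1981]). For general losses and nonparametric distributions, Lam [2021] rules out first-order improvements by a broad class of modifications of the training error, and Gotoh et al. [2021] obtain improvements of order $1/n^2$ by reweighting. Lam and Wang [2026] study when first-order improvements become possible. Intermediate orders are known when a non-smooth statistic is applied to smooth distributions (Falk [1984], Golubev and Levit [1996]), and for linear functionals under restrictions on the tails (Levit [1990]).

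Here the loss is smooth, its gradient is bounded near the optimum, and the density has no smoothness at all. We show that the order $1/n^2$ can still be exceeded by a power of $n$. This is possible exactly when the number of parameters exceeds $2(s-1)$, where $s$ is the smoothness of the loss, and we determine the best exponent. For losses with bounded third derivatives the exponent is $2$ for $m\le4$ and $\frac53+\frac4{3m}$ for $m\ge5$. To our knowledge, neither the threshold nor the exponent was known.

## 2 Gain of Estimators

Let $d(z,\theta)$ be a measurable pointwise loss with parameter $\theta\in\mathbb R^m$. Write $\partial$ for differentiation in $\theta$, and put $\psi=\partial d$. For a distribution $P$ write $Pf=\int f\,dP$ and

$$L_P(\theta)=P\{d(\cdot,\theta)-d(\cdot,0)\},\qquad \theta^*=\theta(P)=\operatorname*{argmin}_\theta L_P(\theta),$$

$$q=P\,\partial\psi(\cdot,\theta^*),\qquad g=P\,\psi\psi^{\mathsf T}(\cdot,\theta^*).$$

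The examples $Z_1,\dots,Z_n$ are i.i.d. from $P$, with empirical distribution $P_n$. A hat denotes evaluation at $P_n$, so $\hat\theta$ is the minimum training error estimator. The subscript $0$ denotes evaluation at a fixed reference distribution $\mu$.

For real $s\ge3$ put $\beta=s-1$. We assume the following.

**Condition $(A_s)$.**

1. There are constants $0<\lambda\le\lambda'$ with $\lambda\,\mathrm{Id}\le\partial\psi(z,\theta)\le\lambda'\,\mathrm{Id}$ for all $z,\theta$.
2. On each ball, uniformly in $z$, the derivatives of $\psi(z,\cdot)$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded, and the highest of them are Hölder with exponent $\beta-\lceil\beta\rceil+1$.
3. The matrix $g_0$ is positive definite.

Under this condition all minimizers $\theta(P)$ lie in a fixed ball, and $\theta(P),q,g$ are Lipschitz functions of $P$ in total variation. Since $\lambda|\hat\theta-\theta^*|\le|P_n\psi(\cdot,\theta^*)|$, Hoeffding's inequality gives

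$$\Pr(|\hat\theta-\theta^*|>y)\le Ce^{-cny^2}.\tag{1}$$

Constants never depend on $n$ or $P$, and all remainder terms are uniform in $P$.

The unknown distribution ranges over

$$\mathcal P_\varepsilon=\{P=p\mu:\ \|p-1\|_{L^2(\mu)}\le\varepsilon,\ \|1/p-1\|_{L^2(\mu)}\le\varepsilon\},$$

where $\varepsilon>0$ is fixed. Define the gain of an estimator $\bar\theta$, and the best gain, by

$$G_n(\bar\theta)=\inf_{P\in\mathcal P_\varepsilon}E\{L_P(\hat\theta)-L_P(\bar\theta)\},\qquad G_n=\sup_{\bar\theta}G_n(\bar\theta).\tag{2}$$

Estimators may use $d$, $\mu$ and $\varepsilon$. Every estimator $\bar\theta$ minimizes the training error plus the linear term $-\theta\cdot\sum_j\psi(Z_j,\bar\theta)$. Hence $G_n$ is also the best gain from arbitrary data-dependent regularization terms.

**Lemma 1** *Draw $P$ from any prior on $\mathcal P_\varepsilon$. Put $Y=E\{\partial L_P(\hat\theta)\mid Z_1,\dots,Z_n\}$ and $\Delta=\bar\theta-\hat\theta$. Then*

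$$G_n(\bar\theta)\le E\Big\{-Y\cdot\Delta-\frac\lambda2|\Delta|^2\Big\}\le\frac{E|Y|^2}{2\lambda}.\tag{3}$$

This follows from strong convexity, on bounding the infimum in (2) by the prior average. The lemma is useful because $\partial L_P(\hat\theta)=(P-P_n)\psi(\cdot,\hat\theta)$ is $-1/n$ times a likelihood score. Its posterior mean can therefore be found by integration by parts, as in Brown [1971]. No expansion of the generalization error is needed.

We first apply the lemma to the choice of a size.

**Theorem 1** *Assume $(A_3)$ and fix $\varepsilon>0$. Let $r$ be twice continuously differentiable near $\theta_0$, with $\partial r(\theta_0)\ne0$. Let $\hat\alpha$ be any real function of the examples, and let $\bar\theta$ be a local minimizer of $\sum_jd(Z_j,\theta)+\hat\alpha r(\theta)$. Then $G_n(\bar\theta)\le Cn^{-2}$, where $C$ does not depend on the rule $\hat\alpha$.*

The proof is given in Appendix A. The theorem applies to NIC and to cross-validation, in every dimension.

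## 3 Influence of Smoothness on the Gain

To bound all estimators, the prior must be smooth in every direction $\psi(\cdot,\theta)$ that the data may select. These directions can span an infinite-dimensional space. We confine $\theta^*$ to a ball of radius $\rho$ and resolve the directions on successively finer cubes.

**Lemma 2** *Assume $(A_s)$ and fix $\varepsilon>0$. There are $\rho_0,C>0$ with the following property. Let $0<\rho\le\rho_0$ and $\ell_a=4\rho\,2^{-a}$, and let $J\ge2$ satisfy $\ell_J\ge n^{-1/3}$. Then*

$$n^2G_n\le C\Big\{\rho^{-2}+\Big(\sum_{a=1}^J\ell_a^\beta\,2^{am/2}\Big)^2+n\ell_J^{2\beta}\Big\}.\tag{4}$$

The proof is given in Appendix B. The three terms are the costs of confining $\theta^*$, of sharing a fixed $L^2$ budget among many directions, and of the unresolved directions. Balancing them (Appendix C) gives the limit. Put

$$\gamma=\frac{(m+2)(s-1)}{ms},\tag{5}$$

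and note that $\gamma<1$ exactly when $m>2(s-1)$.

**Theorem 2** *Assume $(A_s)$ with $s\ge3$ and fix $\varepsilon>0$. For all large $n$,*

$$G_n\le C\times\begin{cases}n^{-2},&m<2(s-1),\\ n^{-2}(\log n)^{2/s},&m=2(s-1),\\ n^{-1-\gamma},&m>2(s-1).\end{cases}\tag{6}$$

## 4 Optimizing Shape of Regularization

We now construct improvements. The first step is a version of the identity of Stein [1981], obtained by replacing one example as in Bousquet and Elisseeff [2002].

Let $\varepsilon$ be so small that $g\ge g_0/2$ on $\mathcal P_\varepsilon$. Put $\hat M=\hat g^{-1}\hat q$ if $\hat g\ge g_0/4$, and $\hat M=0$ otherwise. A prime on a statistic means that $Z_1$ has been replaced by an independent copy $Z'$.

Put $\nu_n=n^{-1/2}\log n$. Call an event $\mathcal G$, determined by $Z_1,\dots,Z_n$, *typical* if it has probability $1-o(1/n)$ and, on it, the empirical means of $\psi$, $\partial\psi$ and $\psi\psi^{\mathsf T}$ at $\theta^*$ are within $\nu_n$ of their expectations. Typical events exist by Hoeffding's inequality.

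**Lemma 3** *Assume $(A_3)$. Let $\mathcal G$ be typical, and let $U$ be a uniformly bounded $\mathbb R^m$-valued statistic, symmetric in the examples. Then*

$$nE\{\partial L_P(\hat\theta)\cdot\hat MU\}=-nE\{1_{\mathcal G}\,\psi(Z',\hat\theta)\cdot\hat M(U'-U)\}+O(E|U|)+o(1).\tag{7}$$

*On $\mathcal G$, for every matrix $A$ not depending on $Z'$,*

$$-nE^{Z'}\{\psi(Z',\hat\theta)\cdot\hat MA(\hat\theta'-\hat\theta)\}=\operatorname{tr}A+O(\nu_n|A|).\tag{8}$$

*The implied constants do not depend on $\varepsilon$.*

The proof is given in Appendix D. For $U=\hat\theta-\theta_0$, the right side of (7) is $m+O(\varepsilon)+o(1)$. For small $\varepsilon$, the estimator $\hat\theta-\kappa\hat MU/n$ therefore gains at least $(\kappa m/2-C\kappa^2)/n^2$. Taking $\kappa$ small gives

$$G_n\ge cn^{-2}\quad\text{for small }\varepsilon\text{ and large }n.\tag{9}$$

Thus the first line of (6) is sharp for every loss in the class, on small neighborhoods.

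For the third line, let $s>3$ be a non-integer and let $m>2(s-1)$.

**The loss.** Fix a large integer $B$. The cubes of level $a\ge1$ are the half-open cells of the grid $B^{-a}\mathbb Z^m$, and $c_I$ denotes the center of a cube $I$. An example $z$ consists of a vector $x\in\{\pm1\}^m$ and a sign $z_I$ for each cube. Under $\mu$, all these signs are independent and uniform.

Fix a nonzero smooth function $w$ with compact support in $(-\frac14,\frac14)^m$. Put $D=\operatorname{diag}(2^{-1/2},1,\dots,1)$ and

$$d(z,\theta)=\frac12|\theta|^2-\theta\cdot Dx-\sum_{a\ge1}\ \sum_{I\text{ of level }a}B^{-as}z_I\,w\big(B^a(\theta-c_I)\big).\tag{10}$$

**The statistics.** Let $i$ be the first level with $B^{-i}\le n^{-\gamma/(2\beta)}$, and put

$$\ell=B^{-i},\qquad\delta=\ell^\beta,\qquad\rho=\frac1{\sqrt n\,\delta}.$$

Then

$$\delta^2\asymp n^{-\gamma},\qquad\rho\asymp n^{-(1-\gamma)/2},\qquad(\rho/\ell)^m\ge n.\tag{11}$$

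From now on $I$ ranges over the cubes of level $i$. Let $S_I(z)$ list $x$ and the signs of the cubes strictly containing $I$. It takes $H=2^{m+i-1}$ values. Define the post-stratified mean

$$\xi_I=\frac{\sqrt n}{H}\sum_\sigma\big(\text{mean of }z_I\text{ over the examples with }S_I=\sigma\big),\tag{12}$$

where an empty mean is zero. Stratification removes the influence of the coarser levels, as the next lemma shows. Put

$$b_I=E_P(z_I\mid S_I),\quad W_I=\frac1{E_\mu(p\mid S_I)},\quad h_I=W_I(z_I-b_I),\quad\Gamma_I(\theta)=P\{\psi(\cdot,\theta)h_I\}.$$

**Lemma 4** *For $P\in\mathcal P_\varepsilon$ with $\varepsilon\le1$,*

$$\sum_I(\mu b_I)^2\le4\varepsilon^2,\qquad Ph_I^2\le2,\qquad W_I\le2\sqrt H,\tag{13}$$

$$\Gamma_I(\theta)=-\delta\Big\{\partial w\Big(\frac{\theta-c_I}\ell\Big)+O(\varepsilon+1/B)\Big\}\quad\text{for }\theta\in I,\tag{14}$$

$$\sum_{I:\,|c_I-\theta|\le R}|\Gamma_I(\theta)|^2\le CR^{2\beta}\quad\text{for all }\theta\text{ and }R\ge\ell.\tag{15}$$

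*The constants depend only on $m,s,w$.*

The proof is given in Appendix E.

**The estimator.** Put

$$u=(-\partial_1\partial_2^2w,\ \partial_1^2\partial_2w,\ 0,\dots,0),\qquad V=\partial w\cdot D^{-2}u.$$

Then $\operatorname{div}u=0$, and integration by parts gives

$$\bar V:=\int V=\int(\partial_1\partial_2w)^2>0.$$

This is where we need $g$ not to be proportional to $q$. A scalar $D$ would give $\bar V=0$.

Fix a smooth probability density $\zeta$, supported in the unit ball and positive on $|y|\le\frac12$. The function $\bar V\zeta-V$ is smooth, compactly supported and has integral zero. It is therefore the divergence of a smooth compactly supported field $K_0$. Define

$$K(y)=\ell K_0(y/\ell)-\bar V\ell^m\int_\ell^\rho y\,t^{-m-1}\zeta(y/t)\,dt.$$

Since $\frac d{dt}\{t^{-m}\zeta(y/t)\}=-\operatorname{div}\{y\,t^{-m-1}\zeta(y/t)\}$, we have

$$\operatorname{div}K(y)=\bar V(\ell/\rho)^m\zeta(y/\rho)-V(y/\ell).\tag{16}$$

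Finally, set

$$v(\theta,\xi)=\sum_I\Big\{\arctan(\xi_I)\,u\Big(\frac{\theta-c_I}\ell\Big)+\frac{K(\theta-c_I)}{\rho(1+\xi_I^2)}\Big\},\qquad
\bar\theta=\hat\theta-\kappa\frac\delta{\sqrt n}\hat M\,v(\hat\theta,\xi).\tag{17}$$

The first term of $v$ damps the noise in the cube containing $\hat\theta$. It helps on average over a cube in which $\xi_I$ is of order one, and by (13) a fixed fraction of any $n$ cubes are of this kind. The second term replaces the effect in one cube by its average over a ball of radius $\rho$, like a corrector in homogenization (Bensoussan et al. [1978]). This turns a gain on average into a gain at every $P$.

**Theorem 3** *Let $s>3$ be a non-integer and let $m>2(s-1)$. There are $B,\varepsilon,\kappa,c>0$ such that the loss (10) satisfies $(A_s)$ and the estimator (17) satisfies*

$$E\,L_P(\bar\theta)\le E\,L_P(\hat\theta)-c\,n^{-1-\gamma}\qquad\text{for all }P\in\mathcal P_\varepsilon$$

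*and all large $n$. Hence $G_n\asymp n^{-1-\gamma}$ for this loss.*

The proof is given in Appendix F. For integer $s$ we can apply the theorem with a slightly larger smoothness. Together with (9) and Theorem 2, this gives the exponent in all cases.

**Corollary 4** *For every real $s\ge3$ and every $m\ge1$,*

$$\inf\ \liminf_{n\to\infty}\frac{\log(1/G_n)}{\log n}=1+\min\Big\{1,\frac{(m+2)(s-1)}{ms}\Big\},$$

*where the infimum is over $\varepsilon>0$ and all pairs $(\mu,d)$ satisfying $(A_s)$.*

## 5 Conclusion

Under $(A_s)$, the order $1/n^2$ found by Murata is a limit on all estimators when $m<2(s-1)$. Above this threshold it remains a limit on tuning the size of one smooth regularization term with nonzero gradient. For suitable losses, however, a data-dependent shape gains a power of $n$ more, and no finite degree of smoothness excludes this in all dimensions.

The loss in Theorem 3 was built for the purpose, and we do not claim that the larger gain occurs for standard networks. At the threshold our bounds differ by the factor $(\log n)^{2/s}$. Above it, for integer $s$, we have determined the exponent but not the exact order.

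## A Proof of Theorem 1

Choose $c_1>0$ so that $r$ is $C^2$ with nonzero gradient on a neighborhood of the ball $|\theta-\theta_0|\le3c_1$. Put $e(P)=q^{-1}\partial r(\theta(P))$.

We use a universal least favorable path in the sense of van der Laan and Gruber [2016]. In the Banach space of bounded measurable functions, solve

$$\frac d{dt}F_t=e(P^t)\cdot\psi(\cdot,\theta(P^t)),\qquad F_0=0,\qquad P^t\propto \exp(F_t)\,\mu.$$

The right side is Lipschitz in $F_t$ near zero. So there is a solution on some interval $|t|\le t_0$, with $P^t\in\mathcal P_\varepsilon$ and $|\theta(P^t)-\theta_0|\le c_1$.

Give $t$ a $C^1$ prior density $\pi$ that vanishes at $\pm t_0$ and has finite Fisher information. The likelihood score is $n\,e\cdot P_n\psi(\cdot,\theta^*)$. Integration by parts gives

$$E\{e\cdot P_n\psi(\cdot,\theta^*)\mid\text{data}\}=-\frac1nE\Big\{\frac{d}{dt}\log\pi\ \Big|\ \text{data}\Big\},\tag{18}$$

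which is $O(1/n)$ in $L^2$.

Let $\mathcal A=\{|\hat\theta-\theta_0|\le2c_1\}$, and put $\hat e=e(P_n)$ on $\mathcal A$. Both $\hat\theta-\theta^*$ and $1_{\mathcal A}(\hat e-e)$ are $O(n^{-1/2})$ in $L^4$. Also,

$$\partial L_P(\hat\theta)+P_n\psi(\cdot,\theta^*)=(P-P_n)\partial\psi(\cdot,\theta^*)(\hat\theta-\theta^*)+O(|\hat\theta-\theta^*|^2)$$

is $O(1/n)$ in $L^2$. With (18), this yields

$$E\{1_{\mathcal A}(\hat e\cdot Y)^2\}\le Cn^{-2}.\tag{19}$$

On $\mathcal A$ we can write $\Delta=a\hat e+O(|\Delta|^2)$ with $|a|\le C|\Delta|$. If $|\Delta|$ exceeds a small fixed constant, take $a=0$. Otherwise stationarity gives

$$\tilde q\Delta=-\frac{\hat\alpha}n\,\partial r(\bar\theta),$$

where $\tilde q$ is the average empirical Hessian on the segment from $\hat\theta$ to $\bar\theta$. So $\Delta$ is a multiple of $\tilde q^{-1}\partial r(\bar\theta)=\hat e+O(|\Delta|)$. The claim follows because $|\hat e|$ is bounded below.

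Consequently, for a small constant $c_2$, on $\mathcal A\cap\{|Y|\le c_2\}$,

$$-Y\cdot\Delta-\frac\lambda2|\Delta|^2\le C|\hat e\cdot Y||\Delta|-\frac\lambda4|\Delta|^2\le C(\hat e\cdot Y)^2.$$

The complement of this event has probability $O(n^{-2})$, by (1) and $E|Y|^4=O(n^{-2})$. On the complement the left side is at most $|Y|^2/(2\lambda)\le C$. Lemma 1 and (19) finish the proof. ∎

## B Proof of Lemma 2

**Decomposition of the gradient.** Let $I_0$ be the cube of side $4\rho\le1$ centered at $\theta_0$. Partition it dyadically into $2^{am}$ cubes of side $\ell_a$, for $a=0,\dots,J$. Let $I_a(\vartheta)$ be the cube of level $a$ containing $\vartheta\in I_0$.

Let $T_I(z,\cdot)$ be the Taylor polynomial of $\psi(z,\cdot)$ of degree $\lceil\beta\rceil-1$ at the center of $I$. On a cube of level $a$,

$$|\psi-T_I|+\ell_a|\partial(\psi-T_I)|\le C\ell_a^\beta.\tag{20}$$

Thus $T_I$ differs on $I$ from the polynomial of its parent by $O(\ell_a^\beta)$. Expand this difference in the monomials $((\vartheta-c_I)/\ell_a)^\nu$. Its coefficients are $O(\ell_a^\beta)$.

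Put $\psi_0=\psi(\cdot,\theta_0)$, $\delta_0=1$, and $\delta_a=\ell_a^\beta$ for $a\ge1$. By telescoping, the $k$-th component of $\tilde\psi(\cdot,\vartheta):=T_{I_J(\vartheta)}(\cdot,\vartheta)$ is

$$\tilde\psi_k(\cdot,\vartheta)=\psi_{0,k}+\sum_{a=0}^J\delta_a\sum_\nu c_{a,\nu}(\vartheta)f_{I_a(\vartheta),\nu,k}.\tag{21}$$

Here the functions $f_{I,\nu,k}$ of $z$ are bounded by $C$, and $\nu$ takes boundedly many values. The coefficients $c_{a,\nu}$ are bounded by one, and on each cube of level $J$ they are polynomials of bounded degree.

**The prior.** Put

$$\Omega=\sum_{a=0}^J\delta_a2^{am/2},\qquad\sigma_a^2=\tau'\delta_a2^{-am/2}/\Omega,$$

where $\tau'$ is a small constant. Then

$$\sum_a2^{am}\sigma_a^2=\tau',\qquad\sum_a\delta_a^2/\sigma_a^2=\Omega^2/\tau'.\tag{22}$$

For $\eta\in\mathbb R^m$ and $t=(t_{I,\nu,k})$, define

$$F_t=\sum_{I,\nu,k}\sigma_{\mathrm{level}(I)}\,t_{I,\nu,k}f_{I,\nu,k},\qquad P^{\eta,t}\propto \exp(\eta\cdot\psi_0+F_t)\,\mu,\qquad N(t)=\mu\cosh(4F_t)-1.$$

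Since $(e^{\pm y}-1)^2\le\cosh4y-1$, the density $p$ of $P^{\eta,t}$ satisfies $\|p^{\pm1}-1\|_{L^2(\mu)}\le C(|\eta|+\sqrt{N(t)})$ when the right side is small. The map $\theta(\eta,t)=\theta(P^{\eta,t})$ is $C^1$. Adding a bounded function $f$ to the exponent moves it with derivative

$$-q^{-1}P\{\psi(\cdot,\theta^*)f\}.\tag{23}$$

In particular, its Jacobian in $\eta$ is $-q_0^{-1}g_0+O(|\eta|+\sqrt{N(t)})$.

Choose $\eta_0$ small, and then $\sqrt\tau$ and $\rho_0$ much smaller than $\eta_0$. By the inverse function theorem, the following hold whenever $N(t)\le\tau$:

- $P^{\eta,t}\in\mathcal P_\varepsilon$ for $|\eta|\le\eta_0$;
- the map $\eta\mapsto\theta(\eta,t)$ is bi-Lipschitz on $|\eta|\le\eta_0$, with fixed constants;
- the image of $|\eta|<\eta_0/2$ contains the ball $|\theta-\theta_0|\le\rho_0$.

Let $\varphi(t)$ be the standard normal density. Under $\varphi$, each $F_t(z)$ is centered normal with variance at most $C\tau'$, by (22). For small $\tau'$ we get $\int N\varphi\le\tau/4$. Hence $N\le\tau/2$ with probability at least $\frac12$.

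Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$. The prior is

$$\pi(\eta,t)=\frac1{\mathcal Z}\,\omega(\eta,t)^2\varphi(t),\qquad
\omega=\chi\Big(\frac{|\theta(\eta,t)-\theta_0|}\rho\Big)\chi\Big(\frac{N(t)}\tau\Big)1_{\{|\eta|<\eta_0\}}.$$

It is $C^1$, because the first two factors of $\omega$ have product zero for $\eta_0/2\le|\eta|\le\eta_0$. Changing variables from $\eta$ to $\theta$ shows that $\mathcal Z\ge c\rho^m$. It also shows that, for every $\Phi\ge0$,

$$\frac1{\mathcal Z}\int_{\omega>0}\Phi(\theta(\eta,t),t)\varphi(t)\,d\eta\,dt\le\frac C{\rho^m}\int_{|\theta-\theta_0|\le\rho}\int\Phi(\theta,t)\varphi(t)\,dt\,d\theta.\tag{24}$$

**Integration by parts.** Fix data with $\hat\theta\in I_0$. By (21), adding $\tilde\psi_k(\cdot,\hat\theta)$ to the exponent is a translation of $(\eta,t)$. Let $\nabla_k$ be the derivative along this translation.

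The corresponding derivative of the log likelihood is $n(P_n-P)\tilde\psi_k(\cdot,\hat\theta)$. The likelihood grows at most exponentially in $t$, so we may integrate by parts in the posterior. This gives

$$Y_k=E\Big\{\frac1n\nabla_k\log\pi+(P-P_n)(\psi_k-\tilde\psi_k)(\cdot,\hat\theta)\ \Big|\ \text{data}\Big\}.\tag{25}$$

Moreover,

$$\nabla_k\log\pi=\frac{2\nabla_k\omega}\omega-X_k(\hat\theta),\qquad X_k(\vartheta)=\sum_{a,\nu}\frac{\delta_a}{\sigma_a}c_{a,\nu}(\vartheta)\,t_{I_a(\vartheta),\nu,k}.$$

By Jensen's inequality, it suffices to bound the mean squares of three terms on $\{\hat\theta\in I_0\}$.

**The cutoff term.** The functions $\tilde\psi_k$ and $\tilde\psi_k-\psi_{0,k}$ are bounded. So $|\nabla_k\theta|\le C$ by (23), and $|\nabla_kN|\le C$ where $N\le\tau$. Thus $|\nabla_k\omega|\le C/\rho$. By (24), the mean square of $\nabla_k\omega/\omega$ is at most $C\rho^{-2}$.

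**The Gaussian term.** On a cube $I$ of level $J$, the function $X_k$ is a polynomial of bounded degree. Its squared supremum is therefore at most $C$ times its mean square over $I$. By (22),

$$\int\sup_IX_k^2\,\varphi\,dt\le C\Omega^2.$$

If $|\hat\theta-\theta^*|<\ell_J$, then $\hat\theta\in I_0$, and it lies in one of at most $3^m$ cubes of level $J$ determined by $\theta^*$. By (24), this event contributes at most $C\Omega^2$ to $E\,X_k(\hat\theta)^2$.

Given $(\eta,t)$, the opposite event has probability at most $Ce^{-cn^{1/3}}$, by (1). Summing over all $2^{Jm}\le n^{m/3}$ cubes shows that it also contributes at most $C\Omega^2$.

**The remainder.** For a cube $I$ of level $J$, put $R_I(\vartheta)=(P-P_n)(\psi-T_I)(\cdot,\vartheta)$. By (20) and Hoeffding's inequality, $R_I(\vartheta)$ and $\ell_J\partial R_I(\vartheta)$ are $O(\ell_J^\beta/\sqrt n)$ in $L^{m+2}$, for each $\vartheta\in I$. The Sobolev embedding $W^{1,m+2}\subset L^\infty$ on the rescaled cube gives

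$$E\{\sup_I|R_I|^2\mid P\}\le C\ell_J^{2\beta}/n.$$

Again only $3^m$ cubes matter, apart from an event of probability $Ce^{-cn^{1/3}}$ on which the remainder is bounded.

Finally, $Y$ is bounded and $\Pr(\hat\theta\notin I_0)\le Ce^{-cn^{1/3}}$. Therefore

$$n^2E|Y|^2\le C(\rho^{-2}+\Omega^2+n\ell_J^{2\beta}),$$

and Lemma 1 gives (4). ∎

## C Proof of Theorem 2

In the three cases take, respectively,

$$\rho=\rho_0,\qquad\rho=(\log n)^{-1/s},\qquad\rho=n^{-(1-\gamma)/2}.$$

Choose $J$ so that $\ell_J$ is within a factor two of $n^{-\min(1,\gamma)/(2\beta)}\ge n^{-1/4}$. Lemma 2 applies for large $n$, and the sum in (4) equals $(4\rho)^\beta\sum_{a=1}^J2^{a(m/2-\beta)}$.

If $m<2\beta$, all three terms of (4) are bounded.

If $m=2\beta$, the third term is bounded, and both $\rho^{-2}$ and $\rho^{2\beta}J^2$ are $O((\log n)^{2/s})$.

If $m>2\beta$, the squared sum is at most $C\ell_J^{2\beta}(\rho/\ell_J)^m$, and $(\rho/\ell_J)^m\asymp n$ by (5). All three terms are then $O(n^{1-\gamma})$. ∎

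## D Proof of Lemma 3

Independence of $Z'$ gives

$$E\{\partial L_P(\hat\theta)\cdot\hat MU\}=E\{\psi(Z',\hat\theta)\cdot\hat MU\}.$$

Symmetry and the equation $P_n\psi(\cdot,\hat\theta)=0$, applied to the primed sample, give

$$E\{\psi(Z',\hat\theta')\cdot\hat M'U'\}=0.$$

Subtract the second identity from the first. The integrands are bounded, so the complement of $\mathcal G$ contributes $o(1/n)$.

On $\mathcal G$, the quantities $\hat\theta,\hat q,\hat g$ are within $C\nu_n$ of $\theta^*,q,g$. Replacing one example changes each of them by $O(1/n)$. For large $n$ it follows that $\hat M'-\hat M=O(1/n)$, for every $Z'$. The difference of the integrands is then

$$-\psi(Z',\hat\theta)\cdot\hat M(U'-U)+O(|U'|/n),$$

which proves (7).

Expanding the primed stationarity equation at $\hat\theta$ gives

$$\hat\theta'-\hat\theta=-\frac1n\hat q^{-1}\{\psi(Z',\hat\theta)-\psi(Z_1,\hat\theta)\}+O(n^{-2}).$$

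On $\mathcal G$ we have $P\psi(\cdot,\hat\theta)=O(\nu_n)$ and $P\psi\psi^{\mathsf T}(\cdot,\hat\theta)=\hat g+O(\nu_n)$. So the left side of (8) is

$$\operatorname{tr}(\hat g^{-1}\hat qA\hat q^{-1}\hat g)+O(\nu_n|A|)=\operatorname{tr}A+O(\nu_n|A|).\qquad∎$$

## E Proof of Lemma 4

Jensen's inequality gives $\mu W_I^2\le\mu p^{-2}\le4$. Each value of $S_I$ has $\mu$-probability $1/H$, so $W_I\le2\sqrt H$. For a function $f$ of $S_I$ we have $P(W_If)=\mu f$. Hence $Ph_I^2\le PW_I^2=\mu W_I\le2$.

The functions $W_Iz_I$ are centered and mutually orthogonal in $L^2(\mu)$, with norms at most two. This is because $W_I$ depends only on $x$ and on signs of coarser levels. The same holds for the functions $W_I\operatorname{sign}(b_I)z_I$. Since

$$\mu|b_I|=P\{W_I\operatorname{sign}(b_I)z_I\}=\mu\{(p-1)W_I\operatorname{sign}(b_I)z_I\},$$

Bessel's inequality gives $\sum_I(\mu|b_I|)^2\le4\varepsilon^2$. This proves (13).

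For bounded $f$ we have $|P(fh_I)|\le|\mu(pfW_Iz_I)|+\|f\|_\infty\,\mu|b_I|$. Another use of Bessel's inequality gives

$$\sum_I\{P(fh_I)\}^2\le36\|f\|_\infty^2.\tag{26}$$

Note also that $P(fh_I)=0$ whenever $f$ is a function of $S_I$.

If $\theta\in I$, then $\psi(z,\theta)$ is the sum of a function of $S_I$, the term $-\delta z_I\,\partial w((\theta-c_I)/\ell)$, and finer levels of total size $O(\delta/B)$. Since $P(z_Ih_I)=1-\mu b_I^2$ and $\mu b_I^2\le\mu|b_I|\le2\varepsilon$, we obtain (14).

For (15), consider a level $a$ with $B^{-a}>4R$, and suppose that a cube $I'$ of this level contributes to $\psi(\cdot,\theta)$. By the support condition on $w$, the point $\theta$ lies in $I'$ at distance more than $R$ from its boundary. So $I'$ strictly contains every $I$ with $|c_I-\theta|\le R$.

Hence these levels, and the term $\theta-Dx$, contribute nothing to $\Gamma_I(\theta)$ for such $I$. The remaining levels form a single function of $z$ bounded by $CR^\beta$. Applying (26) to its components gives (15). ∎

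## F Proof of Theorem 3

Take $\log_2B\ge2/(1-\gamma)$. The constants in $O(\varepsilon+1/B)$, and the positive constants $c_0,c_1,c_2$ below, do not depend on $B$ or $\varepsilon$. Other constants may.

**The loss.** Put $k=\lfloor s\rfloor$. Between points at distance $y$, the $k$-th derivatives of level $a$ in (10) change by at most

$$C\min\{B^{-a(s-k)},\ B^{a(k+1-s)}y\}.$$

Since $0<s-k<1$, the sum over $a$ is $O(y^{s-k})$. The derivatives of orders up to $k$ converge uniformly. The gradient and Hessian of the series are $O(1/B)$.

So $(A_s)$ holds for large $B$. On $\mathcal P_\varepsilon$, with $\varepsilon$ small,

$$g=D^2+O(\varepsilon+1/B),\qquad g^{-1}q=D^{-2}+O(\varepsilon+1/B).\tag{27}$$

**Bounds on the field.** For large $n$, the field $K$ vanishes outside $|y|\le\rho$. Its definition gives

$$|\partial^aK(y)|\le C\ell^m(\ell+|y|)^{1-m-a},\qquad a=0,1,2.\tag{28}$$

Hence $\sum_I|\partial^aK(\theta-c_I)|\le C\rho\,\ell^{-a}$. Let $v_I(\theta,\xi_I)$ be the $I$-th summand of $v$. For every $\theta$,

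$$\sum_I\sup_{\xi_I}\Big|\partial^a\frac{\partial^bv_I}{\partial\xi_I^b}\Big|\le C\ell^{-a},\qquad a+b\le2.\tag{29}$$

In particular, $U=v(\hat\theta,\xi)$ is bounded. It is also symmetric in the examples. Write $\dot v_I=\partial v_I/\partial\xi_I$.

**Linearization of the stratified means.** Since $B^{i-1}<n^{1/4}$, we have $H\le2^mn^{(1-\gamma)/8}$. Thus

$$H^3\log^2n=o(1/\rho),\qquad1/\rho\le\sqrt n.\tag{30}$$

Only $O(\ell^{-m})$ cubes can affect $v$ on the ball containing all minimizers. Let $\mathcal G$ be a typical event on which, for all these cubes and all $\sigma$, the empirical means of $1_{\{S_I=\sigma\}}$ and $z_I1_{\{S_I=\sigma\}}$ are within $\nu_n$ of their expectations. Hoeffding's inequality and a union bound provide such an event.

By (13), each stratum has $P$-probability at least $\frac12H^{-3/2}$, which is much larger than $\nu_n$. Each mean in (12) is a ratio of the two empirical means just named. Near their true values, this ratio has second derivatives $O(H^3)$. The first derivative of $\xi_I/\sqrt n$ at $P$, in the direction of a point mass at $z$, is $h_I(z)$. Replacing one example affects at most two strata.

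Taylor's formula therefore gives, on $\mathcal G$ and for every $Z'$,

$$\xi_I=\sqrt n\,(\mu b_I+P_nh_I)+O(H^3n^{-1/2}\log^2n),\tag{31}$$

$$\xi_I'-\xi_I=\frac{h_I(Z')-h_I(Z_1)}{\sqrt n}+O\Big(\frac{H^2\log n}n\Big).\tag{32}$$

We have $|h_I|\le4\sqrt H$, $|\hat\theta'-\hat\theta|\le C/n$ and $\ell\ge cn^{-1/4}$. By (29) and (32),

$$U'-U=\partial v\,(\hat\theta'-\hat\theta)+\frac1{\sqrt n}\sum_I\dot v_I\{h_I(Z')-h_I(Z_1)\}+O\Big(\frac{H^2\log n}n\Big),$$

with all derivatives taken at $(\hat\theta,\xi)$.

Insert this in (7), average over $Z'$, and use (8). The terms with $h_I(Z_1)$ contribute $O(\sqrt H\log n)$, because $P\psi(\cdot,\hat\theta)=O(\nu_n)$. In view of (30),

$$nE\{\partial L_P(\hat\theta)\cdot\hat MU\}=E\Big[1_{\mathcal G}\Big\{\operatorname{div}v-\sqrt n\sum_I\Gamma_I(\hat\theta)\cdot\hat M\dot v_I\Big\}\Big]+o(1/\rho).\tag{33}$$

**The main term.** The part of $\dot v_I$ containing $u$ vanishes unless $\hat\theta\in I$. For that cube, (14), (27) and $\sqrt n\,\delta=1/\rho$ show that it contributes

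$$\frac1\rho\Big\{\frac{V((\hat\theta-c_I)/\ell)}{1+\xi_I^2}+O(\varepsilon+1/B)+o(1)\Big\}\tag{34}$$

to the braces in (33).

For the part containing $K$, group the cubes according to $\ell+|\hat\theta-c_I|\asymp R$, with $R$ dyadic between $\ell$ and $2\rho$. Each group has $O((R/\ell)^m)$ cubes. By (15), (28) and the Cauchy–Schwarz inequality,

$$\sqrt n\sum_I|\Gamma_I(\hat\theta)||K(\hat\theta-c_I)|\le C\sqrt n\sum_R\ell^{m/2}R^{s-m/2}\le C\log n\,\big\{\sqrt n\,\ell^s+\sqrt n\,(\ell/\rho)^{m/2}\rho^s\big\}.$$

By (11), the right side is at most $C(n^{-1/m}+\rho^s)\log n=o(1)$. So this part contributes $o(1/\rho)$.

By (16) and $\operatorname{div}u=0$, the term with $V$ in $\operatorname{div}v$ cancels the one in (34). Hence

$$\rho nE\{\partial L_P(\hat\theta)\cdot\hat MU\}=\bar V\,E\Big[1_{\mathcal G}\Big(\frac\ell\rho\Big)^m\sum_I\frac{\zeta((\hat\theta-c_I)/\rho)}{1+\xi_I^2}\Big]+O(\varepsilon+1/B)+o(1).\tag{35}$$

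**Averaging over cubes.** Let $\mathcal N$ be the set of cubes with $|c_I-\theta^*|\le\rho/4$. For large $n$,

$$|\mathcal N|\ge c_0(\rho/\ell)^m\ge c_0n.$$

On $\mathcal G$ we have $|\hat\theta-\theta^*|\le\rho/4$. There the bracket in (35) is at least $c_1|\mathcal N|^{-1}\sum_{I\in\mathcal N}(1+\xi_I^2)^{-1}$.

Put $\tilde\xi_I=\sqrt n\,(\mu b_I+P_nh_I)$. By (13) and $Ph_I=0$,

$$\frac1{|\mathcal N|}\sum_{I\in\mathcal N}E\tilde\xi_I^2\le2+\frac{4n\varepsilon^2}{|\mathcal N|}\le2+\frac4{c_0}.$$

By (30) and (31), $\xi_I=\tilde\xi_I+o(1)$ on $\mathcal G$. Jensen's inequality for $y\mapsto1/(1+y)$ now bounds the expectation on the right of (35) below by $c_1/(3+4/c_0)-o(1)$.

Choose $B$ large and $\varepsilon$ small enough to absorb the term $O(\varepsilon+1/B)$. For all large $n$ and all $P\in\mathcal P_\varepsilon$, we obtain

$$E\{\partial L_P(\hat\theta)\cdot\hat MU\}\ge\frac{c_2}{n\rho}=\frac{c_2\delta}{\sqrt n}.$$

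Finally, $\hat MU$ and the Hessian of $L_P$ are bounded. Therefore

$$E\{L_P(\bar\theta)-L_P(\hat\theta)\}\le(-c_2\kappa+C\kappa^2)\frac{\delta^2}n.$$

Take $\kappa=c_2/(2C)$. Since $\delta^2\asymp n^{-\gamma}$, this is the required inequality. The matching bound on $G_n$ is Theorem 2. ∎
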